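\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Ex}[Lem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\BV}{\operatorname{BV}}
\newcommand{\Var}{\operatorname{V}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\SSig}{\mathfrak{S}}
\newcommand{\tensalg}{\operatorname{T}(\calH)}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}

\title{Discretizing the signature by a single induction}
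\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the discretization theorem of Kir\'aly and Oberhauser, which bounds the distance between the signature of a path and the discrete signature of its samples. The proof is the usual induction for the factorial decay of iterated integrals, run with one additional parameter $\eps\in\{0,1\}$. It starts from the recursive definition of the signature, and uses neither a decomposition of the simplex nor Chen's identity.

We recover the main inequality exactly, and the resulting bounds for the rate and for the signature kernel with half the original constants. For samples equally spaced in arc length we find the best possible constant. It corrects the one in the original statement, which is too small in general.
\end{abstract}

\section{Introduction}

{\bf Signature kernels are defined on paths but evaluated on samples.} The theorem that connects the two is due to Kir\'aly and Oberhauser \cite[Theorem~5]{KO16}. Let $x$ be a continuous path of length $V$ in a Hilbert space, cut by sampling times $\bt$ into arcs with increments $\nabla_ix$ and lengths $v_i$. Then the signature $\Sig(x)$ and the discrete signature $\SSig(x(\bt))=\prod_i(1+\nabla_ix)$ satisfy
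\begin{equation}\label{eq:intro}
\|\Sig(x)-\SSig(x(\bt))\|\le \exp(V)-\prod_i(1+v_i),
\end{equation}
and the right side is $O(\max_iv_i)$.

{\bf Three things} have to be shown:
\begin{enumerate}[label=(\Alph*)]
\item that the iterated integrals {\bf decay factorially}, so that the signature has a norm;
\item that the {\bf error in the tensor algebra} is at most the scalar error in \eqref{eq:intro};
\item that the {\bf scalar error is small} when the arcs are short.
\end{enumerate}
The arguments known to us prove (A) as a lemma and then do their main work in (B). Our observation is that {\bf the proof of (A) already proves (B)}, if the induction hypothesis is stated with one more parameter. Point (C) is a union bound.

The theorem is proved in Section~\ref{sec:disc}, including its supplementary parts (i)--(iv) and its corollary for kernels. As printed in \cite{KO16}, the supplementary parts need three corrections: the samples must cover the path, limits must be taken as $\max_iv_i\to0$, and the constant in (iv) must be changed. Appendix~\ref{app:printed} shows that each correction is forced. Inequality \eqref{eq:intro} needs none.

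\subsection{The error of a path, and the error of its length}

Let $v(t)$ be the length of $x$ up to time $t$. This is itself a path, with values in $\RR$. The terms of its signature add up to $\exp(V)$, and those of its discrete signature add up to $\prod_i(1+v_i)$. So \eqref{eq:intro} says that discretizing $x$ costs no more than discretizing $v$.

Write $S_m(t)$ and $P_m(t)$ for the parts of degree $m$ of the signature and the discrete signature, as far as they are known at time $t$. The error $S_{m+1}(t)-P_{m+1}(t)$ is a single integral against $\mathrm{d}x$. Its integrand is $S_m-P_m$ on the sampling intervals completed by time $t$, and $S_m$ elsewhere. Both have the form $S_m-\eps P_m$ with $\eps\in\{0,1\}$. We therefore compare this expression with its counterpart for $v$, and one application of the triangle inequality passes from $m$ to $m+1$.

\subsection{Prior art}

Two lines of earlier work are relevant.

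\subsubsection*{Decomposing the simplex.}
The original proof \cite[Appendix~B]{KO16} cuts the order simplex into cells indexed by multisets of sampling intervals. It identifies the cells without repetitions with the discrete signature, factors the integral over each remaining cell, applies factorial decay to each factor, and sums the bounds with a generating function. See also the journal version \cite{KO19}. Cass and Turner \cite[Appendix~A]{CT24} extract bounds in each degree from the same decomposition. They also regard the discrete signature as a series of left-point Stieltjes integrals, a viewpoint close to our formula \eqref{eq:P}. Chevyrev and Oberhauser \cite{CO18} give related bounds for approximations of higher order.

\subsubsection*{Product integrals and Euler schemes.}
The signature is a product integral, and the discrete signature is its Euler scheme. Dominating a non-commutative product by a scalar one is a classical idea in product integration, see Gill and Johansen \cite{GJ90}, and we borrow it from there. This viewpoint gives the shortest other proof of \eqref{eq:intro} that we know. One factors $\Sig(x)$ over the sampling intervals by Chen's identity, estimates each factor by factorial decay, passes to a submultiplicative norm, and telescopes the difference of the two products. For a recent estimate of this kind, with a discrete Gr\"onwall inequality as the last step, see Ferrucci, Perr\'ee and Lyons \cite[Theorem~1.3]{FPL26}.

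\medskip
Both routes contain factorial decay \cite[Proposition~2.2]{LCL07} as one step among several. Its proof by induction on the degree is standard, and Giusti and Lee \cite[Appendix~D]{GL21} use such an induction for the size of the discrete signature. What we add is the hypothesis \eqref{eq:claim}, with which this induction bounds the error as well and the other steps can be dropped.

\section{Notation for paths and samples}

Let $\calH\ne\{0\}$ be a real Hilbert space and $\calH^{\otimes m}$ its Hilbert tensor powers, so that $\calH^{\otimes0}=\RR$ and $\|a\otimes b\|=\|a\|\|b\|$. We write $\tensalg$ for their Hilbert direct sum and $a_m$ for the part of degree $m$ of $a\in\tensalg$. Thus $\|a\|=(\sum_m\|a_m\|^2)^{1/2}\le\sum_m\|a_m\|$. Finite sums of tensors are multiplied by extending $\otimes$ bilinearly.

\begin{Def}
$\BV(\calH)$ is the space of continuous paths $x:[0,1]\to\calH$ of finite total variation $\Var(x)$. The \emph{length function} of $x$ is $v(t):=\Var(x|_{[0,t]})$, and $V:=v(1)$.
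\end{Def}

The function $v$ is continuous and non-decreasing. For piecewise continuous $f:[0,1]\to\calH^{\otimes m}$, the Riemann--Stieltjes integral obeys the triangle inequality and the substitution rule
\begin{equation}\label{eq:RS}
\Big\|\int_0^tf\otimes\mathrm{d}x\Big\|\le\int_0^t\|f\|\diff v,
\qquad
\int_0^tv^m\diff v=\frac{v(t)^{m+1}}{m+1}.
\end{equation}
These textbook facts are recalled in Appendix~\ref{app:RS}.

\begin{Def}
The \emph{signature} of $x\in\BV(\calH)$ is $\Sig(x):=\sum_{m\ge0}S_m(1)$, where
\begin{equation}\label{eq:S}
S_0(t):=1,\qquad S_{m+1}(t):=\int_0^tS_m\otimes\mathrm{d}x.
\end{equation}
\end{Def}

\begin{Def}
For sampling times $\bt=(t_0,\dots,t_M)$ with $0\le t_0\le\dots\le t_M\le1$, and for $1\le i\le M$, put
\[
\nabla_ix:=x(t_i)-x(t_{i-1}),\qquad v_i:=v(t_i)-v(t_{i-1})=\Var(x|_{[t_{i-1},t_i]}).
\]
The \emph{discrete signature} is $\SSig(x(\bt)):=(1+\nabla_1x)\cdots(1+\nabla_Mx)$. We set $\delta:=\max_iv_i$ and $Q:=\sum_iv_i^2\le V\delta$. We say that $\bt$ \emph{covers} $x$ if $\sum_iv_i=V$.
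\end{Def}

Every partition of $[0,1]$ covers $x$. As its mesh tends to zero so does $\delta$, because $v$ is uniformly continuous.

\section{Discrete signatures and their error}\label{sec:disc}

\subsection{Discretizing the exponential}

We begin with the scalar error, split by degree. Put $g_0:=0$ and
\[
g_m:=\frac{V^m}{m!}-\sum_{i_1<\dots<i_m}v_{i_1}\cdots v_{i_m}\quad(m\ge1),
\qquad\text{so that}\qquad
\sum_{m\ge0}g_m=\exp(V)-\prod_{i=1}^M(1+v_i).
\]
The following is the union bound from the birthday problem.

\begin{Lem}\label{lem:scalar}
If $\bt$ covers $x$, then $g_1=0$, and $0\le g_m\le\dfrac Q2\cdot\dfrac{V^{m-2}}{(m-2)!}$ for $m\ge2$.
\end{Lem}
\begin{proof}
Expanding $V^m=(\sum_iv_i)^m$ shows that $m!\,g_m$ is the sum of $v_{i_1}\cdots v_{i_m}$ over all tuples with a repeated index. For each of the $\binom m2$ pairs $a<b$, the tuples with $i_a=i_b$ contribute $QV^{m-2}$.
\end{proof}

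\subsection{From the exponential to the signature}

\begin{Thm}\label{thm:main}
Let $x\in\BV(\calH)$ and let $\bt$ be any sampling times. Then $\|\Sig(x)_m-\SSig(x(\bt))_m\|\le g_m$ for every $m$, and hence
\[
\|\Sig(x)-\SSig(x(\bt))\|\le\exp(V)-\prod_{i=1}^M(1+v_i).
\]
For sampling times that cover $x$, the following also hold.
\begin{enumerate}[label=(\roman*)]
\item $0\le\exp(V)-\prod_i(1+v_i)\le\frac12Q\exp(V)\le\frac12V\exp(V)\,\delta$.
\item As $\delta\to0$, the product $\prod_i(1+v_i)$ tends to $\exp(V)$. The error is $O(\delta)$ uniformly on every set of paths on which $V$ is bounded, in particular on compact subsets of $\BV(\calH)$.
\item In the same sense, $\SSig(x(\bt))$ tends to $\Sig(x)$. Both limits remain valid after truncation at any degree.
\item If $v_i=V/M$ for all $i$, then
\[
\|\Sig(x)-\SSig(x(\bt))\|\le\frac{c(V)}M,
\qquad
c(V):=\frac{V^2}2\Big(\sum_{k\ge0}\frac{V^{2k}}{k!^2}\Big)^{1/2}\le\frac{V^2}2\exp(V).
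\]
For a straight line of length $V$, the error multiplied by $M$ tends to $c(V)$ as $M\to\infty$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $P(t):=\prod_{i:\,t_i\le t}(1+\nabla_ix)$ be the discrete signature up to time $t$, and let $A_t:=\bigcup_{i:\,t_i\le t}[t_{i-1},t_i)$. The $i$-th factor adds $P_m(t_{i-1})\otimes\nabla_ix$ in degree $m+1$, and $P$ is constant on $[t_{i-1},t_i)$. Hence $P_0=1$ and
\begin{equation}\label{eq:P}
P_{m+1}(t)=\sum_{i:\,t_i\le t}P_m(t_{i-1})\otimes\nabla_ix=\int_0^t\one_{A_t}P_m\otimes\mathrm{d}x.
\end{equation}
Let $s_m,p_m$ be the real functions obtained in place of $S_m,P_m$ when $x$ is replaced by $v$. We claim that
\begin{equation}\label{eq:claim}
\|S_m(t)-\eps P_m(t)\|\le s_m(t)-\eps p_m(t)\qquad\text{for all }t\in[0,1]\text{ and }\eps\in\{0,1\}.
\end{equation}
For $m=0$ both sides equal $1-\eps$. Suppose the claim holds for $m$. Since $\eps\one_{A_t}$ again takes only the values $0$ and $1$, the claim and \eqref{eq:RS} give
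\begin{align*}
\|S_{m+1}(t)-\eps P_{m+1}(t)\|
&=\Big\|\int_0^t(S_m-\eps\one_{A_t}P_m)\otimes\mathrm{d}x\Big\|\\
&\le\int_0^t(s_m-\eps\one_{A_t}p_m)\diff v
=s_{m+1}(t)-\eps p_{m+1}(t).
\end{align*}
The two equalities are \eqref{eq:S} and \eqref{eq:P}, first for $x$ and then for $v$. This proves \eqref{eq:claim}.

Now $s_m=v^m/m!$ by \eqref{eq:RS}, and $p_m(1)=\sum_{i_1<\dots<i_m}v_{i_1}\cdots v_{i_m}$ by definition. At $t=1$, the case $\eps=0$ therefore gives $\|\Sig(x)\|\le\exp(V)$, and the case $\eps=1$ gives $\|\Sig(x)_m-\SSig(x(\bt))_m\|\le g_m$. Summing over $m$ proves the main inequality.

Part (i) is Lemma~\ref{lem:scalar} summed over $m$. Parts (ii) and (iii) follow, since truncation only removes non-negative terms from the bound.

In (iv) we have $Q=V^2/M$, so $(\sum_mg_m^2)^{1/2}\le c(V)/M$ by Lemma~\ref{lem:scalar}. For $x(t)=tVh$ with $\|h\|=1$, the error in degree $m$ is exactly $g_mh^{\otimes m}$, and for $m\ge2$
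\[
Mg_m=\frac{V^m}{m!}\,M\Big(1-\prod_{k=0}^{m-1}\Big(1-\frac kM\Big)\Big)\longrightarrow\frac{V^m}{m!}\binom m2=\frac{V^2}2\cdot\frac{V^{m-2}}{(m-2)!}.
\]
By Lemma~\ref{lem:scalar} this limit also bounds $Mg_m$, so $\sum_m(Mg_m)^2\to c(V)^2$ by dominated convergence.
\end{proof}

\begin{Rem}
The bound $g_m$ is attained by straight lines, in every degree and for all sampling times. Its proof uses only $\|a\otimes b\|\le\|a\|\|b\|$, so it holds in any Banach space whose tensor powers carry norms with this property.
\end{Rem}

\subsection{From the signature to the kernel}

\begin{Def}
The \emph{signature kernel} and its discretization \cite{KO16} are
\[
\operatorname{K}^{\oplus}(x,y):=\langle\Sig(x),\Sig(y)\rangle,
\qquad
\operatorname{K}^{+}(x(\bs),y(\bt)):=\langle\SSig(x(\bs)),\SSig(y(\bt))\rangle.
\]
\end{Def}

\begin{Cor}
Let $x,y\in\BV(\calH)$ have lengths $V,W$. Let $v_i,w_j$ be the lengths of their arcs between the sampling times $\bs,\bt$, and put $\Pi_x:=\prod_i(1+v_i)$, $\Pi_y:=\prod_j(1+w_j)$. Then
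\[
|\operatorname{K}^{\oplus}(x,y)-\operatorname{K}^{+}(x(\bs),y(\bt))|\le\exp(V+W)-\Pi_x\Pi_y.
\]
If $\bs$ covers $x$ and $\bt$ covers $y$, the right side is at most $\frac12\exp(V+W)\,(V\max_iv_i+W\max_jw_j)$.
\end{Cor}
\begin{proof}
The difference of the kernels is
\[
\langle\Sig(x)-\SSig(x(\bs)),\Sig(y)\rangle+\langle\SSig(x(\bs)),\Sig(y)-\SSig(y(\bt))\rangle.
\]
We saw that $\|\Sig(y)\|\le\exp(W)$, and expanding the product gives $\|\SSig(x(\bs))\|\le\Pi_x$. By Cauchy--Schwarz and Theorem~\ref{thm:main}, the absolute value of the difference is at most
\begin{equation}\label{eq:kernel}
(\exp(V)-\Pi_x)\exp(W)+\Pi_x(\exp(W)-\Pi_y)=\exp(V+W)-\Pi_x\Pi_y.
\end{equation}
For the last claim, apply part (i) and $\Pi_x\le\exp(V)$ to the left side of \eqref{eq:kernel}.
\end{proof}

\begin{Rem}
The corresponding bound in \cite[Section~5.2]{KO16} is
\[
2(\exp(V)-\Pi_x)\exp(W)+2\exp(V)(\exp(W)-\Pi_y),
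\]
which is at least twice \eqref{eq:kernel}. The corollary also covers the sequentialization of a kernel with feature map $\phi:\mathcal X\to\calH$. For paths $\sigma,\tau$ in $\mathcal X$ one takes $x=\phi\circ\sigma$ and $y=\phi\circ\tau$, provided these lie in $\BV(\calH)$.
\end{Rem}

\appendix

\section{Standard facts on Stieltjes integrals}\label{app:RS}

For completeness we justify \eqref{eq:RS} and the properties of $v$. Variation is additive over adjacent intervals, so $\|x(t)-x(s)\|\le v(t)-v(s)$ for $s\le t$. Given $\eta>0$, choose a partition with $\sum_i\|\nabla_ix\|>V-\eta$, and refine it until $\|\nabla_ix\|<\eta$ for all $i$. The non-negative numbers $v_i-\|\nabla_ix\|$ have sum less than $\eta$, so every $v_i<2\eta$. The monotone function $v$ therefore has no jumps.

By piecewise continuous we mean continuous except at finitely many points, where one-sided limits exist. Such an $f$ is a uniform limit of step functions. Step functions are integrable against $x$ because $x$ is continuous, and a uniform change of at most $\eta$ in the integrand changes every Riemann--Stieltjes sum by at most $\eta V$. Hence $f$ is integrable against $x$, and likewise $\|f\|$ against $v$.

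The inequality in \eqref{eq:RS} holds for each Riemann--Stieltjes sum, and so in the limit. It shows that the integral is continuous in $t$, so that \eqref{eq:S} is well defined. Finally, the sums for $\int_0^tv^m\diff v$ are Riemann sums for $\int_0^{v(t)}r^m\diff r$, whose mesh tends to zero by uniform continuity of $v$.

\section{Comparison with the printed statement}\label{app:printed}

Apart from the factor $\frac12$ gained in (i), Theorem~\ref{thm:main} departs from \cite[Theorem~5]{KO16} in three places. All comparisons refer to the preprint of January 2016.

\begin{Rem}[Covering]
The condition $\sum_iv_i=V$ is used in the original proof but not stated in the theorem. Part (i) fails without it: for $x(t)=t$ and $\bt=(0,0)$, the scalar error is $\exp(1)-1$ while $\delta=0$.
\end{Rem}

\begin{Rem}[The limit]
In \cite{KO16} the rates in (ii) and (iii) are expressed in $\delta$, but the limits are written as $\sum_i\|\nabla_ix\|\to V$. That condition is insufficient. For $x(t)=t$ and $\bt=(0,1)$ the sum equals $V$, yet the error in degree two is $\frac12$. No condition weaker than $\delta\to0$ can give (ii), since $\sum_mg_m\ge g_2=Q/2\ge\delta^2/2$ whenever $\bt$ covers $x$.
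\end{Rem}

The third difference is the bound in (iv), which is printed as
\[
B(V,M):=\frac{\exp(V)}M\Big(1+\frac{V^M}{(M-2)!}\Big).
\]
Theorem~\ref{thm:main} proves this bound for exactly those lengths for which it is true.

\begin{Prop}
Fix $V\ge0$. The inequality $\|\Sig(x)-\SSig(x(\bt))\|\le B(V,M)$ holds for all $M\ge2$ and all paths of length $V$ sampled with $v_i=V/M$ if and only if $c(V)\le\exp(V)$.
\end{Prop}
\begin{proof}
If $c(V)\le\exp(V)$, then $c(V)/M\le B(V,M)$ and part (iv) applies. Conversely, apply the inequality to a straight line, multiply by $M$ and let $M\to\infty$. The left side tends to $c(V)$ and the right side to $\exp(V)$.
\end{proof}

\begin{Ex}
The condition holds whenever $V\le\sqrt2$. For a counterexample take $x(t)=4t$ and $t_i=i/20$ with $M=20$. The error in degree four alone is
\[
\frac{4^4}{4!}-\binom{20}{4}\frac1{5^4}=\frac{32}3-\frac{4845}{625}>2.9,
\qquad\text{whereas}\qquad
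B(4,20)<\frac{55}{20}\cdot1.001<2.8.
\]
The discrepancy comes from the proof of \cite[Theorem~4]{KO16}, where $\frac1{k!}-\binom nkn^{-k}$ is bounded by $\frac1{k!\,n}$. A factor $\binom k2$ is missing there; compare Lemma~\ref{lem:scalar}.
\end{Ex}

\end{document}
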